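\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Double score approach to biased positive-unlabeled data\\ from several strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In positive and unlabelled learning with selection bias, the data reveal only the product of the posterior probability and the propensity score. The two factors are usually separated by prescribing their functional form. We consider data from several strata and assume instead that each factor depends on the features through its own unknown score, common to all strata, and an unknown link, which varies between strata (double score model).
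If the scores are functionally independent and the links satisfy a second-order regularity condition, then both factors are identifiable up to an interchange and a multiplicative constant in each stratum. For scalar scores the condition can be met with four strata, whereas with three strata even logistic links may be unidentifiable.
Under quantitative regularity, any estimator of the label probability can be converted into estimators of both factors on a connected region around which the scores have a density bounded above and below. The error grows only by a constant factor and a sampling term, which is of order $\sqrt{\log m/m}$ for scalar scores and $m$ feature vectors. In the supremum norm the conversion takes time polynomial in $m$. For scalar H\"older scores of order in $(1,3]$ that fill a square, the resulting rates cannot be improved even if the true classes are observed.
\end{abstract}

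\section{Introduction}

In positive unlabelled (PU) data, a labelled observation ($S=1$) is known to be positive ($Y=1$), and the class of an unlabelled one ($S=0$) is unknown. A diagnosis in a hospital record, a confession in a survey and a sighting of a species are labels of this kind. The probability of a label at a feature vector $x$ is $s(x)=y(x)e(x)$, where $y(x)=P(Y=1\vert x)$ is the posterior probability and $e(x)=P(S=1\vert Y=1,x)$ is the propensity score.

Under the Selected Completely at Random (SCAR) assumption \cite{EN}, $e$ is constant, so $s$ determines $y$ up to a constant factor. When labelling depends on the features, one must decide which part of the variation of $s$ belongs to $y$. Furma\'nczyk, Mielniczuk, Rejchel and Teisseyre \cite{FMRT} showed that this is possible, up to an interchange, when both factors are logistic with linear predictors (double logistic model). An earlier result of this type appears in \cite{SSZ}, and \cite{TEY} extends it to more general designs. Nonparametric conditions are also known, but they make the classes separable or tie $e$ to $y$ \cite{Kato,Gerych}.

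Two difficulties remain. The first is that identification obtained from the exact shape of the logistic curve is fragile \cite{HF}, since that shape is rarely more than a convenient approximation. The second is that the likelihood is not concave. The Expectation-Maximisation and alternating methods of \cite{Bekker,Gong,FMRT} are not known to reach the true factors from their starting points. It is thus natural to ask whether the factors can be separated without knowing their form, how much accuracy is lost in doing so, and whether it can be done efficiently.

We answer these questions for data divided into strata, such as hospitals, years or the values of one feature. In its simplest version our model says that the strata agree on which of two patients is more likely to be ill, and on which of two ill patients is more likely to be diagnosed. The two orderings are unknown and may depend on all the features. The probabilities attached to them in each stratum are unknown as well. More generally, each factor may depend on several unknown scores.

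Our results are the following. Firstly, if the scores are functionally independent and the links are regular (Definition~\ref{def:reg}), both factors are identifiable up to an interchange and one constant per stratum (Theorem~\ref{th:id}). For scalar scores and analytic links with non-parallel derivatives, we give a rank criterion and show that its threshold of four cannot be lowered (Theorem~\ref{th:rank}). A consequence is that a generic double logistic model with at least three features remains identifiable within a large nonparametric class (Corollary~\ref{cor}). These statements are related to known results in web geometry and representation learning, see Section~\ref{sec:rel}.

Secondly, and this is the main contribution, we show that separating the factors costs essentially nothing beyond estimating $s$. Under the quantitative conditions (B1) and (B2) on the links and the density of the scores, an arbitrary estimator of $s$ yields estimators of both factors with the same error, up to a constant and a sampling term. In the supremum norm this is achieved by an explicit polynomial-time algorithm (Theorem~\ref{th:stair}), and in $L^2$ by least squares (Theorem~\ref{th:ls}). For a class of scalar H\"older scores, the resulting rates are the minimax rates of the supervised problem (Theorem~\ref{th:minimax}). To our knowledge, no earlier method has such guarantees when both factors are nonparametric and depend on the same features.

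Section~\ref{sec:back} defines the model and Section~\ref{sec:id} treats identification. Section~\ref{sec:alg} presents the two methods and their error bounds. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Background}
\label{sec:back}

Let $X\in\cX\subset\R^p$ be a feature vector, $T\in\{1,\ldots,K\}$ a stratum, $Y$ the true class and $S\le Y$ the label indicator. We observe independent copies of $(X,T,S)$, which is the single sample scenario. Put
\[
y_k(x)=P(Y=1\vert x,T=k),\qquad e_k(x)=P(S=1\vert Y=1,x,T=k),
\]
so that $s_k(x)=P(S=1\vert x,T=k)=y_k(x)e_k(x)$. We assume these functions are positive and collect their logarithms in vectors of $\R^K$:
\[
A=(\log y_k)_{k\le K},\qquad B=(\log e_k)_{k\le K},\qquad h=(\log s_k)_{k\le K}=A+B .
\]
The \emph{double score model} of dimensions $q,r\ge1$ states that
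\begin{equation}
\label{model}
A(x)=a(f(x)),\qquad B(x)=b(g(x)),
\end{equation}
with unknown \emph{scores} $f:\cX\to\R^q$, $g:\cX\to\R^r$ and unknown \emph{links} $a,b$ taking values in $(-\infty,0]^K$. We write $d=q+r$, $Z=(f,g)$, $z=(u,v)$ and $H(z)=a(u)+b(v)$. Thus $h=H\circ Z$. The Euclidean norm is $|\cdot|$, and $\sigma$ is the logistic function.

For $q=1$, the first equation in (\ref{model}) holds whenever $y_1,\ldots,y_K$ order the feature vectors in the same way: take $f=y_1$. This happens, for instance, if the strata differ only in prevalence. In higher dimensions, $g$ may consist of $r$ unknown features, or be a hidden layer of a network with one output head per stratum.

Two ambiguities cannot be removed by the data. We may replace $(A,B)$ by $(A+c,B-c)$ for a constant $c\in\R^K$, as long as the values stay nonpositive. If $q=r$, we may also interchange $A$ and $B$. The first ambiguity is the unknown label frequency, which is present under SCAR too. It disappears if the prevalences are known, or if $\sup y_k=1$ is assumed. The second is also present in the double logistic model. It is resolved by knowing one change of the features that raises $y_1$ and lowers $e_1$.

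\section{Identification of posterior probability and propensity score function}
\label{sec:id}

In this section $\cX$ is open and connected, and in each stratum $X$ falls in every nonempty open subset of $\cX$ with positive probability. A continuous $h$ is then determined by the law of the data.

\begin{Definition}
A model (\ref{model}) is identifiable if every model $(\tilde A,\tilde B)$ with the same $h$, the same dimensions $q,r$ and continuous scores and links equals $(A+c,B-c)$ or $(B+c,A-c)$ for some $c\in\R^K$.
\end{Definition}

Continuity is all that is required of the competing model. For the true model we assume the following.

\medskip\noindent
\textbf{(A)} $Z$ is of class $C^1$, its Jacobian has rank $d$ everywhere, and $a,b$ are of class $C^2$.

\begin{Definition}
\label{def:reg}
The links are $\kappa$-regular at $(u,v)$ if, for all $\zeta,\xi,\eta\in\R^q$ and $\zeta',\xi',\eta'\in\R^r$,
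\[
\big|Da(u)\zeta+D^2a(u)[\xi,\eta]+Db(v)\zeta'+D^2b(v)[\xi',\eta']\big|\ge\kappa\big(|\zeta|+|\xi||\eta|+|\zeta'|+|\xi'||\eta'|\big).
\]
They are regular if this holds for some $\kappa>0$.
\end{Definition}

For scalar scores, regularity means that $a'(u),a''(u),b'(v),b''(v)$ are linearly independent. In general, the tuples formed by $\zeta$, $\zeta'$ and the two symmetrised products $\xi\odot\eta$, $\xi'\odot\eta'$ make up a closed semialgebraic cone of dimension $3d-2$. Vanishing on one of its rays imposes $K$ linear conditions on the derivatives. Hence, when $K\ge 3d-2$, almost every choice of the derivatives at a point is regular.

\medskip\noindent
\textit{Example.} Let $a_k(u)=\log\sigma(u+\alpha_k)$ and $b_k(v)=\log\sigma(v+\alpha_k')$, and put $\tau_k=\exp\alpha_k$, $\tau'_k=\exp\alpha'_k$. Regularity fails exactly when, for some $(c_1,\ldots,c_4)\neq0$,
\[
(c_1+c_2\tau_k)(1+\tau_k'\exp v)^2+(c_3+c_4\tau_k')(1+\tau_k\exp u)^2=0\quad\text{for all }k .
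\]
If $\alpha_k'=\alpha_k$ and these numbers take four distinct values, the left side is a polynomial in $\tau_k$ of degree at most three, nonzero for $u\ne v$. So the links are regular for $u\neq v$. If $K\ge9$, then for almost all intercepts no nonzero polynomial of degree at most two in each variable vanishes at all $(\tau_k,\tau_k')$. The links are then regular everywhere.

\medskip
All our proofs rest on one fact. A rectangle with corners $(u_i,v_j)$ is mapped by $H$ to a parallelogram, and for regular links there are no other small parallelograms in the range of $H$.

\begin{Lemma}
\label{lem:par}
Let $z_{ij}=(u_{ij},v_{ij})$, $i,j\in\{0,1\}$, be points at mutual distance at most $\rho$, and let the links be $\kappa$-regular at $z_{00}$. Suppose that on the convex hulls of the $u_{ij}$ and of the $v_{ij}$, the maps $D^2a$ and $D^2b$ have norm at most $\kappa/(6\rho)$ and oscillation at most $\kappa/2$. Put
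\[
(\xi,\xi')=z_{01}-z_{00},\quad(\eta,\eta')=z_{10}-z_{00},\quad(\zeta,\zeta')=z_{11}-z_{10}-z_{01}+z_{00}.
\]
Then
\begin{equation}
\label{par}
|H(z_{11})-H(z_{10})-H(z_{01})+H(z_{00})|\ge\tfrac{\kappa}{2}\big(|\zeta|+|\xi||\eta|+|\zeta'|+|\xi'||\eta'|\big).
\end{equation}
\end{Lemma}

\noindent\textit{Proof.} For $t,t'\in[0,1]$, the point $u=u_{00}+t\eta+t'\xi+tt'\zeta$ lies in the convex hull of the $u_{ij}$. Differentiating $a(u)$ in $t$ and $t'$ gives
\[
a(u_{11})-a(u_{10})-a(u_{01})+a(u_{00})=\int_0^1\!\!\int_0^1\big(Da(u)\zeta+D^2a(u)[\eta+t'\zeta,\xi+t\zeta]\big)\,dt\,dt'.
\]
The vectors $u-u_{00}$, $\eta$ and $\xi+t\zeta$ have norm at most $\rho$. So the integrand differs from $Da(u_{00})\zeta+D^2a(u_{00})[\eta,\xi]$ by at most $3\rho\cdot\frac{\kappa}{6\rho}|\zeta|+\frac\kappa2|\xi||\eta|$. Add the same estimate for $b$ and use Definition~\ref{def:reg}. \qed

\begin{Theorem}
\label{th:id}
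Assume (A), and let the links be regular at every point of $Z(\cX)$. Then the model is identifiable. If $q\ne r$, no interchange is possible.
\end{Theorem}

For scalar scores and analytic links, pointwise regularity can be replaced by a rank criterion. Let $V_a$ and $V_b$ be the linear spans of the values of $a'$ and of $b'$.

\begin{Theorem}
\label{th:rank}
Let $q=r=1$ and assume (A). Let $a,b$ be real analytic, with $a'(u)$ and $b'(v)$ linearly independent for all $(u,v)\in Z(\cX)$.
\begin{enumerate}
\item[(i)] If $\dim V_a\ge2$, $\dim V_b\ge2$ and $\dim(V_a+V_b)\ge4$, the model is identifiable.
\item[(ii)] Suppose that $\min(\dim V_a,\dim V_b)=1$ or $\dim(V_a+V_b)=2$. Then every point at which all $y_k,e_k$ are below one has a neighbourhood on which the model is not identifiable.
\item[(iii)] The number $4$ in (i) cannot be replaced by $3$, even for logistic links.
\end{enumerate}
\end{Theorem}

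The strata need not be given in advance, because one feature can play their role. Let $x_{-p}$ denote $x$ without its last coordinate.

\begin{Corollary}
\label{cor}
Let $y(x)=\sigma(\beta_0+\beta^Tx)$ and $e(x)=\sigma(\gamma_0+\gamma^Tx)$ on $\R^p$, $p\ge3$. Assume that $\beta_{-p},\gamma_{-p}$ are linearly independent and that $\beta_p,\gamma_p$ are distinct and nonzero. Suppose that $ye=\tilde y\tilde e$, where
\[
\tilde y(x)=\tilde F(\tilde f(x_{-p}),x_p),\qquad \tilde e(x)=\tilde G(\tilde g(x_{-p}),x_p)
\]
take values in $(0,1]$ and $\tilde f,\tilde g,\tilde F,\tilde G$ are arbitrary continuous real functions. Then $\{\tilde y,\tilde e\}=\{y,e\}$.
\end{Corollary}

Under these generic conditions, the conclusion of \cite[Theorem~1]{FMRT} therefore holds against all pairs of continuous additive models with unknown links, and against much larger classes. Note that SCAR is a degenerate case of (\ref{model}) and is excluded by our assumptions. Under SCAR, $s_k=\sqrt{s_k}\sqrt{s_k}$ is a second factorisation of the same form.

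\section{Algorithms}
\label{sec:alg}

From now on the scores need only be measurable, and $\cX$ need not be open. Fix a known $L\ge2$. Let $\cC$ be the class of $C^2$ links $a:[0,1]^q\to[-L,0]^K$, $b:[0,1]^r\to[-L,0]^K$ such that
\begin{itemize}
\item $D^2a$ and $D^2b$ have norm at most $L$ and are $L$-Lipschitz;
\item the links are $(1/L)$-regular everywhere;
\item $L^{-1}|z-z'|\le|H(z)-H(z')|\le L|z-z'|$ for all $z,z'$.
\end{itemize}
For $\cD\subset[0,1]^d$, let $\cD_t$ be the set of points of $[0,1]^d$ within distance $t$ of $\cD$. We assume the following.

\medskip\noindent
\textbf{(B1)} Model (\ref{model}) holds with $Z(\cX)\subset[0,1]^d$ and $(a,b)\in\cC$.

\smallskip\noindent
\textbf{(B2)} $Z(X)$ has a density which is at most $L$, and which is at least $1/L$ on $\cD_{1/L}$, for a closed connected set $\cD$.

\medskip
Both methods take as input an estimate $\hat h$ of $h$ and an independent, identically distributed sample of feature vectors $X_1,\ldots,X_m$, $m\ge2$. To obtain $\hat h$, regress $S$ on $X$ in each stratum by any method, truncate the estimates $\hat s_k$ to $[\exp(-2L),1]$ and take logarithms. Then $|\hat h-h|\le\exp(2L)|\hat s-s|$.

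For a norm $\|\cdot\|$ on functions, the loss of an estimate $(\hat A,\hat B)$ ignores the two ambiguities of Section~\ref{sec:back}:
\[
\varrho=\min_{(A',B')\in\{(\hat A,\hat B),(\hat B,\hat A)\}}\ \inf_{c\in\R^K}\big(\|A'-A-c\|+\|B'-B+c\|\big).
\]
We write $\varrho_\infty$ for the supremum norm, and $\varrho_2$ for the $L^2(P_X)$ norm restricted to $\{x:Z(x)\in\cD\}$. Put $\delta_m=(\log m/m)^{1/d}$. The letter $C$ denotes constants depending only on $L,K,q,r$. In particular, they do not depend on $p$ or on the scores.

\subsection{STAIRCASE method}

The idea is to walk from a base point to $x$ along the sides of small parallelograms in the range of $\hat h$. By Lemma~\ref{lem:par}, the steps change $f$ and $g$ alternately. Adding up every other increment of $\hat h$ therefore recovers one factor. Set
\[
\ell=\frac1{72L^4},\qquad n_0=\lceil4\sqrt d/\ell\rceil^d,\qquad N=4n_0 .
\]
Let $\cT$ be a finite set of target points at which estimates are wanted, and let $\mathcal P=\{X_1,\ldots,X_m\}\cup\cT$.
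\begin{enumerate}
\item For $x',x,x''\in\mathcal P$, define the \emph{defect} of the triple $(x',x,x'')$ as
\[
\min_{x^*\in\mathcal P}|\hat h(x')+\hat h(x'')-\hat h(x)-\hat h(x^*)|
\]
if both $|\hat h(x')-\hat h(x)|$ and $|\hat h(x'')-\hat h(x)|$ lie in $[\ell/(2L),4L\ell]$, and as $\infty$ otherwise. The \emph{cost} of a path $x_0,\ldots,x_N$ in $\mathcal P$ is the largest defect of three consecutive points.
\item For every initial pair $(x_0,x_1)$ and every $x\in\cT$, find a cheapest path with $x_N=x$.
\item Keep the initial pair for which the largest of these costs over $x\in\cT$ is smallest.
\item Using the paths from that pair, output
\[
\hat A(x)=\sum_{t\ \mathrm{odd}}\big(\hat h(x_t)-\hat h(x_{t-1})\big),\qquad \hat B(x)=\hat h(x)-\hat A(x).
\]
If the cost in step 3 is infinite, use $\hat A=0$.
\end{enumerate}
Step 1 takes $O(K|\mathcal P|^4)$ arithmetic operations. Step 2 takes $O(N|\mathcal P|^5)$, by dynamic programming over the last two points of a path. The method needs no starting values and does not need to know the accuracy of $\hat h$.

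\begin{Theorem}
\label{th:stair}
Assume (B1), (B2) and $Z(\cT)\subset\cD$. With probability at least $1-1/m$, for every $\hat h$, the STAIRCASE method satisfies
\[
\varrho_\infty\le C\big(\sup\nolimits_{\cX}|\hat h-h|+\delta_m\big)
\]
on $\cT$. If $\cD=[0,1]^d$, take $\cT=\{X_1,\ldots,X_m\}$ and extend the estimate by $\hat A(x)=\hat A(X_i)$, where $i$ minimises $|\hat h(X_i)-\hat h(x)|$, and $\hat B=\hat h-\hat A$. Then the bound holds on all of $\cX$.
\end{Theorem}

\subsection{SURFACE method}

Many regression methods come with a guarantee in $L^2$ only. For these we fit a surface to the points $\hat h(X_i)$.
\begin{enumerate}
\item Choose $(\hat a,\hat b)\in\cC$ to minimise $\sum_{i\le m}\min_{u,v}|\hat h(X_i)-\hat a(u)-\hat b(v)|^2$.
\item For $x\in\cX$, let $(\hat u,\hat v)$ minimise $|\hat h(x)-\hat a(u)-\hat b(v)|$. Output $\hat A(x)=\hat a(\hat u)$ and $\hat B(x)=\hat b(\hat v)$.
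\end{enumerate}
The minima exist because $\cC$ is compact in $C^2$, and we take measurable selections. We do not claim that step 1 can be carried out efficiently.

\begin{Theorem}
\label{th:ls}
Assume (B1) and (B2). For every fixed $\hat h$, the SURFACE method satisfies
\[
E\varrho_2^2\le C\big(E|\hat h(X)-h(X)|^2+\delta_m^2\big).
\]
\end{Theorem}

\subsection{Comparison with supervised learning}

Theorems~\ref{th:stair} and~\ref{th:ls} make no assumption about how $\hat h$ was obtained. Any structure that speeds up the regression of $S$, such as sparsity or additivity of the scores, speeds up the estimation of the posterior equally, down to $\delta_m$. Conversely, $\|\hat A+\hat B-h\|\le\varrho$, so the factors cannot be estimated more accurately than $h$.

The bounds also cover misspecification. Suppose the true factors are within $\Delta$, in the relevant norm, of a model satisfying (B1) and (B2). Applying the theorems to that model shows that the error increases by at most $C\Delta$.

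Finally, observing the true classes need not improve the rate at all.

\begin{Theorem}
\label{th:minimax}
Let $q=r=1$, $K\ge4$, $p\ge2$ and $1<\nu\le3$, and let $L$ be large enough in terms of $K,p,\nu$. Consider all models in which $X$ is uniform on $[0,1]^p$, $T$ is uniform and independent of $X$, the scores have H\"older norm of order $\nu$ at most $L$, and (B1), (B2) hold with $\cD=[0,1]^2$. From $n$ observations of $(X,T,S)$, with a local polynomial first stage, the STAIRCASE and SURFACE methods attain respectively
\[
\varrho_\infty=O_P\big((\log n/n)^{\nu/(2\nu+p)}\big),\qquad\varrho_2=O_P\big(n^{-\nu/(2\nu+p)}\big),
\]
uniformly over these models. No estimator attains a faster uniform rate in either loss, even from $n$ observations of $(X,T,S,Y)$.
\end{Theorem}

\section{The related methods}
\label{sec:rel}

The EM method of \cite{Bekker}, the LBE method of \cite{Gong} and the JOINT and TM methods of \cite{FMRT} fit models for the two factors by iterative local optimisation. The consistency results of \cite{FMRT} concern a sequence of local maximisers, or one step of TM given a consistent input from the other step. The double exponential tilting model of \cite{Liu} also allows selection bias, and is parametric. The additive and block additive density ratio models of \cite{Sang,Li} are nonparametric, but they assume SCAR and address identification of the class prior. Invariance of order \cite{Kato} requires $y$ and $e$ to rank the instances in the same way. Our assumption is complementary: the two rankings differ, and each is stable across strata.

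The mechanism behind Theorem~\ref{th:id} is known in other fields. For $q=r=1$ the range of $H$ is a translation surface, and two factorisations of $h$ give abelian relations of a planar web of four foliations. Bol's bound \cite{Bol,PP} allows at most three independent relations, which explains the number four in Theorem~\ref{th:rank}. Surfaces in $\R^3$ with two translation structures were classified by Lie, and the example in Theorem~\ref{th:rank}(iii) is one of his tetrahedral surfaces \cite{ACSS}. Closure conditions on small configurations of points are also a classical tool of web geometry.

In representation learning, Hyv\"arinen, Sasaki and Turner \cite{HST} identify scalar latent variables from a variability condition on first and second derivatives. The closest result is that of Lachapelle et al.\ \cite{Lach} on additive decoders, extended in \cite{Brady}. It identifies blocks of latent variables among $C^2$ diffeomorphisms, when all first and second derivatives within the blocks are linearly independent. For scalar blocks this is our regularity condition. For larger blocks it requires $K$ to grow quadratically in $q$ and $r$, whereas Definition~\ref{def:reg} can be met with $K=3d-2$. Theorem~\ref{th:id} also allows merely continuous competitors.

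These identification results are qualitative. Approximate identifiability has been studied for nearly isometric mixing functions \cite{BS}. We do not know of earlier counterparts of Theorems~\ref{th:stair}--\ref{th:minimax}, in which the error is linear in the error of $\hat h$ and no derivative of $\hat h$ is controlled.

\section{Conclusions}
\label{sec:con}

We have shown that the posterior probability and the propensity score can be separated without a parametric form, provided that their scores are stable across strata and their links are regular. The separation holds up to an interchange and one constant per stratum. Under (B1) and (B2) it preserves the accuracy of any estimator of the label probability, up to a constant and the term $\delta_m$, and in the supremum norm it takes polynomial time.

Several questions remain. The constants are large, with $N$ exponential in $d$, and we report no numerical experiments, so a practical version of the STAIRCASE method has yet to be developed. It would be useful to have an efficient method with the guarantee of Theorem~\ref{th:ls}. We have not determined the rates when the links approach a degenerate case such as SCAR, nor the least number of strata needed for vector scores.

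\appendix
\section{Appendix: proofs}

\subsection{Proof of Theorem~\ref{th:id}}

Fix a competing model $(\tilde f,\tilde g,\tilde a,\tilde b)$ with the same $h$. Put $\Phi_1=\tilde A-A$ and $\Phi_2=\tilde A-B$. We must show that one of them is constant.

Under the assumptions of Theorem~\ref{th:id} or~\ref{th:rank}, $Z$ is an open map and $Da\neq0$. So $\Phi_2-\Phi_1=a(f)-b(g)$ is constant on no open set. This gives the following principle.
\begin{itemize}
\item[(P)] If each point of a connected open set has a neighbourhood on which $\Phi_1$ or $\Phi_2$ is constant, then one of them is constant on the whole set.
\end{itemize}
Theorem~\ref{th:id} follows from (P) and the next lemma.

\begin{Lemma}
\label{lem:loc}
Assume (A), and let the links be regular at $Z(x_0)$. Then $\Phi_1$ or $\Phi_2$ is constant near $x_0$. If $q\ne r$, then $\Phi_1$ is constant near $x_0$.
\end{Lemma}

\noindent\textit{Proof.} By (A), a neighbourhood of $x_0$ has coordinates $(z,w)\in R\times W$ with $z=Z(x)$. Here $R$ is a product of open balls in $\R^q$ and $\R^r$, and $W$ is a ball in $\R^{p-d}$. Shrink $R$ so that (\ref{par}) holds, with some $\kappa>0$, for any four of its points. Taking $z_{00}=z_{01}=z_{10}$ in (\ref{par}) shows that $H$ is injective on $R$.

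Fix a continuous map $\omega:R\to W$ and put $\Lambda(z)=(\tilde f,\tilde g)(z,\omega(z))$. Since $\tilde H\circ\Lambda=H$, the continuous map $\Lambda:R\to\R^d$ is injective. By invariance of domain, it is a homeomorphism onto an open set.

Let $\tilde I\times\tilde J\subset\Lambda(R)$ be a product of open balls. Take $\tilde u_0\ne\tilde u_1$ in $\tilde I$ and $\tilde v_0\neq\tilde v_1$ in $\tilde J$, and put $z_{ij}=\Lambda^{-1}(\tilde u_i,\tilde v_j)$. Then $H(z_{ij})=\tilde a(\tilde u_i)+\tilde b(\tilde v_j)$, so the left side of (\ref{par}) vanishes. Hence $|\xi||\eta|=|\xi'||\eta'|=0$, while $(\xi,\xi')\neq0$ and $(\eta,\eta')\ne0$. Exactly one of the following cases holds:
\[
\text{I: }\ \xi=0,\ \eta'=0,\ \eta\ne0,\ \xi'\ne0;\qquad\qquad\text{II: }\ \xi'=0,\ \eta=0,\ \eta'\neq0,\ \xi\neq0 .
\]
The case can be read off from $\eta$, which does not involve $\tilde v_1$. It can also be read off from $\xi$, which does not involve $\tilde u_1$. So it depends only on $(\tilde u_0,\tilde v_0)$. The conditions $\eta\ne0$ and $\eta'\neq0$ are both open, so one case holds throughout $\tilde I\times\tilde J$.

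In case I, $\Lambda^{-1}(\tilde u,\tilde v)=(u(\tilde u),v(\tilde v))$. Then
\[
\tilde a(\tilde u)-a(u(\tilde u))=b(v(\tilde v))-\tilde b(\tilde v),
\]
and both sides are constant. In case II, $\Lambda^{-1}(\tilde u,\tilde v)=(u(\tilde v),v(\tilde u))$, and in the same way $\tilde a(\tilde u)-b(v(\tilde u))$ is constant. In this case $u(\cdot)$ and $v(\cdot)$ are continuous and injective, which forces $q=r$.

The function $a(u)-b(v)$ is constant on no open subset of $R$, and $R$ is connected. Hence there is a unique pair $(j,c)$ with $\Phi_j(z,\omega(z))=c$ on $R$. This pair is determined by the restriction of $\omega$ to any nonempty open set. Given $w,w'\in W$, choose $\omega$ equal to $w$ on one ball and to $w'$ on another. It follows that all constant maps $\omega$ give the same pair $(j,c)$. So $\Phi_j=c$ on $R\times W$. \qed

\subsection{Proofs of Theorem~\ref{th:rank} and Corollary~\ref{cor}}

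\textit{Part (i).} We first show that $a'(u)\wedge a''(u)\wedge b'(v)\wedge b''(v)$ does not vanish identically on the product of intervals $f(\cX)\times g(\cX)$. We use the fact that an analytic curve whose first two derivatives are always dependent lies in a line.

Suppose that the wedge product vanishes identically. Since $\dim V_b\ge2$, the space $E_v=\mathrm{span}(b'(v),b''(v))$ is a plane for a dense set of $v$. For such $v$, the fact applied in $\R^K/E_v$ gives $\dim(V_a+E_v)\le3$. If $\dim V_a\ge3$, it follows that $\dim V_a=3$ and $E_v\subset V_a$, and hence $V_b\subset V_a$. If $\dim V_a=2$, then $V_a=\mathrm{span}(a'(u),a''(u))$ for some $u$, and we apply the fact to $b$ in $\R^K/V_a$. In both cases $\dim(V_a+V_b)\le3$, a contradiction.

The set $\mathcal S$ of non-regular points is thus the zero set of a nonzero analytic function. Near any $x_0\in\cX$, take coordinates $R\times W$ as above, with $R$ a small open rectangle. The set $R\setminus\mathcal S$ is dense in $R$. It is relatively compact and semianalytic, so it has finitely many components $O_i$ \cite{BM}. By Lemma~\ref{lem:loc}, (P) and continuity, $\Phi_1$ or $\Phi_2$ is constant on each $\overline{O_i}\times W$, with closures taken in $R$.

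Let $F_j$ be the union of those $\overline{O_i}$ for which $\Phi_j$ is constant. Then $F_1\cup F_2=R$. On $F_1\cap F_2$, the immersion $a(u)-b(v)$ takes finitely many values, so $F_1\cap F_2$ is countable. Its complement in $R$ is dense and connected, and is split by $F_1$ and $F_2$ into two disjoint relatively closed sets. Hence $F_j=R$ for some $j$. The continuous function $\Phi_j$ then takes finitely many values on $R\times W$, so it is constant there. Principle (P) completes the proof.

\medskip\noindent
\textit{Part (ii).} Let $x_0$ be the given point. If $V_a$ is spanned by one vector $\theta$, put
\[
\tilde A=A+(g-g(x_0))\theta,\qquad\tilde B=B-(g-g(x_0))\theta .
\]
Then $\tilde A$ takes values in a line and $\tilde B$ is a function of $g$. So they form a model near $x_0$, and neither $\Phi_1$ nor $\Phi_2$ is constant. The case $\dim V_b=1$ is symmetric.

In the remaining case, $V_a=V_b$ is a plane with a basis $\theta_1,\theta_2$. Write $h-h(x_0)=\tilde f\theta_1+\tilde g\theta_2$, and put $\tilde A=A(x_0)+\tilde f\theta_1$ and $\tilde B=B(x_0)+\tilde g\theta_2$. Then $\tilde A$ takes values in a line. By analyticity, neither $A$ nor $B$ does so on any open set.

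\medskip\noindent
\textit{Part (iii).} Let $K=3$, and let $\cX$ be a disc whose closure lies in $\{x_1<x_2\}$. For distinct $\tau_1,\tau_2,\tau_3>0$ put
\[
y_k=\frac{\tau_k}{\tau_k+\phi},\qquad e_k=\frac{\tau_k}{\tau_k+\psi},\qquad\phi=\exp(-x_1),\quad\psi=\exp(-x_2).
\]
These are logistic links of the scores $x_1,x_2$. We have $V_a=V_b=\R^3$, and $a',b'$ are independent on $\cX$.

Let $w_k=\prod_{j\ne k}(\tau_k-\tau_j)$. Three numbers $p_k$ are the values at the $\tau_k$ of a monic quadratic exactly when $\sum_kp_k/w_k=1$. This holds for $p_k=(\tau_k+\phi)(\tau_k+\psi)$.

Choose a triple $\tilde\tau$ close to $\tau$ which is not an affine function of $\tau$, and define $\tilde w_k$ accordingly. By the same criterion, the numbers $p_k\tilde w_k/w_k$ are the values at the $\tilde\tau_k$ of a monic quadratic. This quadratic is close to the original one. It therefore has roots $-\tilde\phi$ and $-\tilde\psi$, continuous in $x$ and uniformly close to $-\phi$ and $-\psi$. Put
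\[
\tilde y_k=\frac{\tilde\tau_k}{\tilde\tau_k+\tilde\phi},\qquad\tilde e_k=\frac{\tau_k^2\tilde w_k}{\tilde\tau_k^2w_k}\cdot\frac{\tilde\tau_k}{\tilde\tau_k+\tilde\psi}.
\]
These functions take values in $(0,1)$, and $\tilde y_k\tilde e_k=\tau_k^2/p_k=s_k$.

If $\Phi_1$ were constant, we would have $\tilde\tau_k+\tilde\phi=c_k(\tau_k+\phi)$ with constants $c_k$. As $\phi$ is not constant, the $c_k$ would be equal, and $\tilde\tau$ would be affine in $\tau$. The same argument with $\psi$ excludes $\Phi_2$. \qed

\noindent\textit{Proof of Corollary~\ref{cor}.} Use $K\ge4$ distinct values $t_k$ of $x_p$ as strata, with scores $\beta_{-p}^Tx_{-p}$ and $\gamma_{-p}^Tx_{-p}$. The functions $a_k'(u)=1/(1+\exp(u+\beta_0+\beta_pt_k))$ are linearly independent, since they have distinct poles as functions of $\exp u$. So $V_a=\R^K$, and likewise $V_b=\R^K$.

If $a'(u)$ and $b'(v)$ were parallel, a nontrivial combination of $1$, $\exp(\beta_pt)$ and $\exp(\gamma_pt)$ would vanish at all $t_k$. Such a combination has at most two real zeros. Hence Theorem~\ref{th:rank}(i) applies.

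In each stratum $\sup y=\sup e=1$, while $\tilde y,\tilde e\le1$. This forces $c=0$. Keeping $t_1,\ldots,t_4$ fixed and varying $t_5$ shows that the same alternative holds for every value of $x_p$. \qed

\subsection{Staircases}

Put $\rho=1/(6L^2)=12L^2\ell$ and $\mu=\ell/(4L^2)$. For links in $\cC$, inequality (\ref{par}) holds with $\kappa=1/L$ for any four points at mutual distance at most $\rho$. The first lemma shows that every path of approximate parallelograms recovers one of the two links.

\begin{Lemma}
\label{lem:sound}
Let $(a,b)\in\cC$, and let $z_0,\ldots,z_N$ and $z_1^*,\ldots,z^*_{N-1}$ be points of $[0,1]^d$. Suppose that $|z_t-z_{t-1}|\ge\mu$ for all $t$, that each set $\{z_{t-1},z_t,z_{t+1},z_t^*\}$ has diameter at most $\rho$, and that
\[
E_t:=|H(z_{t-1})+H(z_{t+1})-H(z_t)-H(z_t^*)|<\mu^2/(8L).
\]
Write $z_t=(\bar u_t,\bar v_t)$. If $|\bar u_1-\bar u_0|\ge|\bar v_1-\bar v_0|$, then
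\[
\Big|\sum_{t\ \mathrm{odd}}\big(H(z_t)-H(z_{t-1})\big)-\big(a(\bar u_N)-a(\bar u_0)\big)\Big|\le\frac{8L^2}{\mu}\sum_tE_t .
\]
Otherwise the same bound holds with $b(\bar v_N)-b(\bar v_0)$ in place of $a(\bar u_N)-a(\bar u_0)$.
\end{Lemma}

\noindent\textit{Proof.} Let $U_t=|\bar u_t-\bar u_{t-1}|$ and $V_t=|\bar v_t-\bar v_{t-1}|$. Call step $t$ horizontal if $U_t\ge V_t$, and vertical otherwise. In either case $\max(U_t,V_t)\ge\mu/2$. By (\ref{par}) with base point $z_t$,
\[
U_tU_{t+1}+V_tV_{t+1}\le2LE_t<\mu^2/4 .
\]
So horizontal and vertical steps alternate. The same inequality then shows that $\min(U_t,V_t)$ and $\min(U_{t+1},V_{t+1})$ are at most $4LE_t/\mu$.

If the first step is horizontal, the vector to be bounded is the sum of the increments of $b$ over the horizontal steps, minus the sum of the increments of $a$ over the vertical steps. Both links are $L$-Lipschitz, and each $E_t$ is used at most twice. This gives the bound. The other case is symmetric. \qed

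The second lemma provides exact paths to all points of $\cD$. Put $M=N/2=2n_0$.

\begin{Lemma}
\label{lem:exist}
For each $z\in\cD$ there are points $(u_i,v_i)\in\cD_{3\ell}$, $0\le i\le M$, with $(u_M,v_M)=z$ and
\[
|u_i-u_{i-1}|\in[\ell,3\ell],\qquad|v_i-v_{i-1}|\in[\ell,3\ell].
\]
They depend measurably on $z$, and the points with $i=0,1$ do not depend on $z$.
\end{Lemma}

\noindent\textit{Proof.} Take a maximal $(\ell/3)$-separated subset of $\cD$. It has at most $n_0$ points. Since $\cD$ is connected, so is the graph that joins two of these points when their distance is at most $\ell$.

Fix one of the points, $w_0$. Follow a fixed simple path in the graph to the point nearest to $z$, and then move to $z$. Repeating $w_0$ if necessary, we get a chain $w_0,\ldots,w_{n_0}=z$ with steps at most $\ell$.

After each $w_j$ with $j<n_0$, insert the point obtained from $w_j$ by changing the first coordinate of each of its two blocks by $\pm2\ell$. Choose the signs, as a function of $w_j$, so as to stay in the cube. The resulting sequence has the stated properties. \qed

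From such points we form the \emph{exact staircase}
\begin{equation}
\label{exact}
z_{2i}=(u_i,v_i),\qquad z_{2i-1}=(u_i,v_{i-1}),\qquad z_t^*=z_{t-1}+z_{t+1}-z_t .
\end{equation}
All its vertices have the form $(u_i,v_j)$ with $|i-j|\le2$, and so lie in $\cD_{9\ell}$. For it, $E_t=0$, and the sum of the odd increments of $H$ is $a(u_M)-a(u_0)$.

We also need an event on which the sample is well spread. For $m$ below a constant, Theorems~\ref{th:stair} and~\ref{th:ls} hold trivially by enlarging $C$, since $\hat A$ is bounded by a constant. So let $m$ be large. Partition $[0,1]^d$ into equal cubic cells of volume $\varpi$, with $16L\log m/m\le\varpi\le C\log m/m$. Their diameter is at most $C\delta_m\le1/(2L)$.

Let $\mathcal E$ be the event that every cell meeting $\cD_{1/(2L)}$ contains at least $m\varpi/(2L)$ of the points $Z(X_i)$. Each such cell has probability at least $\varpi/L$. By Chernoff's inequality and a union bound,
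\[
P(\mathcal E^c)\le m\exp(-m\varpi/(8L))\le1/m .
\]

\subsection{Proof of Theorem~\ref{th:stair}}

Work on $\mathcal E$. Let $\epsilon$ be $\sup|\hat h-h|$ plus $L$ times the diameter of a cell. We may assume that $\epsilon$ is below a small constant. Otherwise the claim follows from $|\hat A|\le4NL\ell$ and $\hat B=\hat h-\hat A$.

\medskip\noindent
\textit{A cheap initial pair exists.} For $x\in\cT$, take the exact staircase ending at $Z(x)$. Represent its last vertex by $x$, and every other vertex by a fixed sample point whose score lies in the same cell. The value of $\hat h$ at a representative is within $\epsilon$ of the value of $H$ at the vertex.

The increments of $\hat h$ therefore have norm in $[\ell/L-2\epsilon,3L\ell+2\epsilon]\subset[\ell/(2L),4L\ell]$, and all defects are at most $4\epsilon$. The first two representatives do not depend on $x$. Hence all paths used in step 4 have cost at most $4\epsilon$.

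\medskip\noindent
\textit{Every cheap path is accurate.} Let $x_0,\ldots,x_N=x$ be a path used in step 4, and let $x_t^*$ attain the defects. Put $z_t=Z(x_t)$ and $z_t^*=Z(x_t^*)$. By the two Lipschitz bounds on $H$,
\[
|z_t-z_{t-1}|\ge\frac1L\Big(\frac{\ell}{2L}-2\epsilon\Big)\ge\mu,\qquad\mathrm{diam}\{z_{t-1},z_t,z_{t+1},z_t^*\}\le L(8L\ell+6\epsilon)\le\rho .
\]
Also $E_t\le8\epsilon$. Lemma~\ref{lem:sound} shows that $\hat A(x)$ is within $C\epsilon$ of $A(x)-A(x_0)$ or of $B(x)-B(x_0)$. Which of the two occurs depends only on $(x_0,x_1)$, so it is the same for all $x\in\cT$. Since $\hat A+\hat B=\hat h$, we obtain $\varrho_\infty\le C\epsilon$ on $\cT$.

Finally, let $\cD=[0,1]^d$ and $x\in\cX$. The cell of $Z(x)$ contains a sample point, so the nearest neighbour satisfies $|\hat h(X_i)-\hat h(x)|\le2\epsilon$. Hence $|Z(X_i)-Z(x)|\le4L\epsilon$, and both $A$ and $B$ change by at most $4L^2\epsilon$ between $X_i$ and $x$. \qed

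\subsection{Proof of Theorem~\ref{th:ls}}

The main step is an $L^2$ stability inequality, which we prove by averaging over random staircases.

\begin{Lemma}
\label{lem:stab}
Let $(a,b)$ and $(\tilde a,\tilde b)$ belong to $\cC$. Let $\pi(z)=(\tilde u(z),\tilde v(z))$ be a measurable minimiser of $|\tilde H(\cdot)-H(z)|$, and let $G(z)$ be the minimum. Put $\Psi_1(z)=\tilde a(\tilde u(z))-a(u)$ and $\Psi_2(z)=\tilde b(\tilde v(z))-a(u)$. Then for some $j\in\{1,2\}$ and $c\in\R^K$,
\[
\int_{\cD}|\Psi_j(z)-c|^2dz\le C\int_{\cD_{1/(2L)}}G(z)^2dz .
\]
\end{Lemma}

\noindent\textit{Proof.} The function $G$ is $L$-Lipschitz. Let $c_0$ be a small constant. If $G>c_0$ somewhere on $\cD_{1/(4L)}$, the right integral is bounded below by a positive constant, and the claim is trivial. So assume $G\le c_0$ on $\cD_{1/(4L)}$.

For $z\in\cD$, take the points of Lemma~\ref{lem:exist}. Replace each $u_i$ and each $v_i$ with $i<M$, independently, by a uniform random point of the unit cube within distance $\ell/8$ of it. Form the staircase (\ref{exact}) from the new points. Its steps have length in $[3\ell/4,13\ell/4]$, its rectangles have diameter at most $5\ell$, and its vertices lie in $\cD_{10\ell}\subset\cD_{1/(4L)}$. The law of $(z_0,z_1)$ does not depend on $z$.

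We apply Lemma~\ref{lem:sound} to the links $(\tilde a,\tilde b)$ and the points $\pi(z_t)$, $\pi(z_t^*)$. Their steps have length at least $(3\ell/(4L)-2c_0)/L\ge\mu$. The four-point sets have diameter at most $L(5L\ell+2c_0)\le\rho$. Since the original staircase is exact, $E_t$ is at most the sum of $G$ over the four corners, and so at most $4c_0$. The hypotheses therefore hold.

The sum of the odd increments of $\tilde H\circ\pi$ differs from $a(u_M)-a(u_0)$ by at most $\sum_tG(z_t)$. Hence
\begin{equation}
\label{chain}
|\Psi_j(z)-\Psi_j(z_0)|^2\le C\Big(\sum_tG(z_t)^2+\sum_tG(z_t^*)^2\Big),
\end{equation}
where $j$ depends only on $(z_0,z_1)$.

Each of the two blocks of a vertex is either the corresponding block of $z$, or a random vector with density at most $C$. When both are random, they are independent. Thus every vertex $z'$ satisfies
\[
\int_{\cD}E\,G(z')^2\,dz\le C\int_{\cD_{1/(4L)}}G^2 .
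\]
Take expectations in (\ref{chain}) and integrate over $z\in\cD$. The left side is random only through $(z_0,z_1)$. By Fubini's theorem, some value of this pair satisfies the claimed bound, with $c=\Psi_j(z_0)$. \qed

We now prove the theorem. Apply Lemma~\ref{lem:stab} with $(\tilde a,\tilde b)=(\hat a,\hat b)$, and write $\epsilon(x)=|\hat h(x)-h(x)|$. The value $G(Z(X_i))$ is at most $\epsilon(X_i)$ plus the distance from $\hat h(X_i)$ to the fitted surface. The true links belong to $\cC$, so the minimised criterion is at most $\sum_i\epsilon(X_i)^2$. Hence
\[
\sum_iG(Z(X_i))^2\le4\sum_i\epsilon(X_i)^2 .
\]
On $\mathcal E$, compare $G$ on each cell with its values at the sample points in that cell. Since $G$ is $L$-Lipschitz, this gives
\begin{equation}
\label{emp}
\int_{\cD_{1/(2L)}}G^2\le\frac{4L}{m}\sum_iG(Z(X_i))^2+C\delta_m^2\le\frac{16L}{m}\sum_i\epsilon(X_i)^2+C\delta_m^2 .
\end{equation}

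Next fix $x$, and let $z=Z(x)$. By step 2 of the method, $|\hat H(\hat u,\hat v)-\hat h(x)|\le G(z)+\epsilon(x)$. Therefore
\[
|(\hat u,\hat v)-\pi(z)|\le2L\big(G(z)+\epsilon(x)\big),\qquad|\hat A(x)+\hat B(x)-h(x)|\le G(z)+2\epsilon(x).
\]
The first bound, Lemma~\ref{lem:stab} and the upper bound on the density control the distance from one of $\hat A,\hat B$ to $A+c$. The second bound then controls the distance from the other to $B-c$. Together they give
\[
\varrho_2^2\le C\Big(\int_{\cD_{1/(2L)}}G^2+E\,\epsilon(X)^2\Big).
\]
Insert (\ref{emp}) and take expectations. The loss is bounded, so $\mathcal E^c$ contributes at most $C/m\le C\delta_m^2$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

\textit{Upper bounds.} The links have Lipschitz second derivatives and $\nu\le3$. So the functions $s_k$ lie in a fixed H\"older ball of order $\nu$. Local polynomial regression on half of the sample estimates them at the classical rates \cite{Stone}, namely $(\log n/n)^{\nu/(2\nu+p)}$ in the supremum norm and $n^{-\nu/(2\nu+p)}$ in $L^2$. Apply Theorems~\ref{th:stair} and~\ref{th:ls} with the feature vectors of the other half. The term $\delta_m\asymp(\log n/n)^{1/2}$ is of smaller order.

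\medskip\noindent
\textit{Lower bounds.} Take $a_k(u)=\log\sigma(u+k)$ and $b_k(v)=\log\sigma(v+2+k)$ on $[0,1]$. These links are regular by the Example in Section~\ref{sec:id}. Moreover, $1/s_k$ is a quadratic polynomial in $\exp(-k)$ whose roots determine $u$ and $v$. So $H$ is an injective immersion of a compact square, and $(a,b)\in\cC$ for large $L$.

Divide $[0,1]^p$ into $J^p$ equal cubes. Let $\chi_i$ be a fixed nonzero smooth bump, rescaled to be supported in the interior of cube $i$. For a small constant $c_1>0$ and $\omega\in\{0,1\}^{J^p}$, put
\[
g(x)=x_2,\qquad f_\omega(x)=x_1+c_1J^{-\nu}\sum_i\omega_i\chi_i(x).
\]
Since $\nu>1$, the map $x\mapsto(f_\omega(x),x_2,\ldots,x_p)$ is a diffeomorphism of the cube with Jacobian in $[1/2,3/2]$. Thus (B2) holds, and all these models belong to the class.

The loss $\varrho$ is a pseudometric. The models share $B$, and $a(f_\omega)-B$ stays at a distance bounded below from the constant functions. Hence, in either norm, the distance between the models $\omega$ and $\omega'$ is at least $\min(\|f_\omega-f_{\omega'}\|/L,c_2)$ for a constant $c_2>0$.

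The models differ only in the law of $Y$ given $(X,T)$, and the $y_k$ are bounded away from $0$ and $1$. So the Kullback--Leibler divergence between the laws of $n$ complete observations is at most $Cn\|f_\omega-f_{\omega'}\|_2^2$.

For $\varrho_2$, take $J\asymp n^{1/(2\nu+p)}$ and a Varshamov--Gilbert set of vectors $\omega$. For $\varrho_\infty$, take $J\asymp(n/\log n)^{1/(2\nu+p)}$ and the vectors with at most one nonzero entry. In both cases the models are separated by a constant times $J^{-\nu}$. For small $c_1$, the divergences are at most $1/10$ of the logarithm of the number of models. By \cite[Theorem~2.5]{Tsy}, every estimator has loss at least a constant times $J^{-\nu}$, with probability bounded away from zero, in one of these models. \qed

\end{document}
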